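# SHARP GENERALIZATION BOUNDS FOR IN-CONTEXT LEARNING UNDER FIXED AND DATA-CHOSEN ORDERINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The order of the $k$ demonstrations in a prompt affects in-context learning (ICL), and it is often chosen by inspecting those same demonstrations. For causal linear attention, Anonymous (2026) bounds the generalization gap of one fixed order by $O(\sqrt{ku}\,\beta+\sqrt{u/k})$, where $\beta$ is a sequential stability coefficient and $u$ is the log-confidence. Recent results on uniform stability reduce the first term to $u\beta$, which is optimal for general stable rules. We show that attention does better. With depth and norm bounds held fixed, the first term is $\sqrt u\,\beta$ for every Lipschitz readout, and $\beta$ for readouts with boundedly many outputs (Theorem 2). For all $k!$ orders simultaneously, the corresponding terms are $\sqrt k\,\beta$ and $\sqrt\beta$ (Theorem 3). The last bound has a constant independent of the depth, and none of the four depends on the embedding dimension. Two-layer networks attain all four rates (Theorem 5).

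## 1 INTRODUCTION

Few-shot accuracy can change substantially when demonstrations are permuted (Zhao et al., 2021), so practitioners search for good orders (Lu et al., 2022). Anonymous (2026) gave a guarantee that reflects this dependence. They bound the effect of slot $p$ on a causal linear-attention network by a factor $W(p)$, and combine these factors with the source diameters into a coefficient $\beta_\sigma$. Their Theorem 4 states that, for a fixed order $\sigma$ and with probability at least $1-\alpha$,

$$\operatorname{gap}(\sigma)\le\beta_\sigma+(2k\beta_\sigma+1)\sqrt{\frac{\ln(2/\alpha)}{2k}}.\tag{1}$$

The stability term in (1) is $\sqrt k$ times the bound on the expected gap. Moreover, (1) covers a data-chosen order only through a union bound. That bound is at least $\sqrt{\ln(k!)/(2k)}$, which exceeds 1 for every $k\ge21$.

General stability theory helps with the first issue. Writing $u=\ln(e/\alpha)$, it replaces $\sqrt{ku}\,\beta_\sigma$ by $u\beta_\sigma$ and can go no further (Nguyen-Cung & Nguyen, 2026a;b; Dewasurendra, 2026). It cannot resolve the second: a rule with stability $O(1/k)$ can have constant gap under a data-chosen order (Remark 1).

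We pass both limits by using two properties of the network. Its output is Lipschitz in a Euclidean statistic that is additive over the demonstrations. Also, the linear maps that all the different prompts apply to the query lie in one thin ellipsoid. The table lists the resulting stability terms for fixed depth and norm bounds. Each is accompanied by the sampling term $\sqrt{u/k}$.

| | One fixed order | All orders at once |
|---|---|---|
| Anonymous (2026) | $\sqrt{ku}\,\beta$ | vacuous for $k\ge21$ |
| Best possible from stability alone | $u\beta$ | constant, even if $\beta\asymp1/k$ |
| This paper, any Lipschitz readout | $\sqrt u\,\beta$ | $\sqrt k\,\beta$ |
| This paper, boundedly many outputs | $\beta$ | $\sqrt\beta$ |

**Contributions.** We prove (i) a sub-Gaussian inequality for rules that are stable in a Euclidean metric, and a fixed-order bound under the hypotheses of (1) (§4.1); (ii) a bound valid for every method of choosing the order (§4.2–4.3); and (iii) matching lower bounds inside the model class (§5).

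## 2 RELATED WORK

**Stability of ICL.** Li et al. (2023) analyze transformers as stable algorithms. The model, the factor $W(p)$ and the coefficient $\beta_\sigma$ used here come from Anonymous (2026), who derive (1) by the method of Bousquet & Elisseeff (2002).

**High-probability stability bounds.** Feldman & Vondrák (2018; 2019) and Bousquet et al. (2020) reduced the factor $\sqrt k$ to logarithms. Nguyen-Cung & Nguyen (2026a) removed the last logarithm. Their subsequent inequality (2026b) permits unequal sensitivities and gives $O(u\beta_\sigma+\sqrt{u/k})$ in our setting. That paper and Dewasurendra (2026) construct stable algorithms attaining this rate. Our Proposition 1 takes from Nguyen-Cung & Nguyen (2026a) the idea of reading an exponential moment as an expected number of fixed points. We add a restoring force to the fixed-point equation and remove it by a Gaussian mixture, a standard device for self-normalized sums (de la Peña et al., 2009).

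**Additional structure and data-dependent classes.** Liu et al. (2017) obtain a term $\sqrt u\,\beta$ for argument-stable linear predictors by confining them to a ball. That argument is not dimension-free for nonlinear readouts of a vector state. Appendix D refines it to remove $\sqrt u$ when there are few outputs. Maurer (2017) uses second-difference conditions, which we do not assume. Foster et al. (2019) control sample-dependent classes on a double sample, as we do. Splitting an ellipsoid into long and short axes is familiar from kernel methods (Mendelson, 2002). Shumailov et al. (2021) show experimentally that data order can steer training.

## 3 PRELIMINARIES AND PROBLEM FORMULATION

**Model and prompt.** The sample $S$ consists of $k\ge2$ independent demonstrations $z_j=(x_j,y_j)\sim\mathcal D_j$. The prompt $P_\sigma(S)$ has token $h_p^0=\phi(z_{\sigma(p)})\in\mathbb R^d$ in slot $p\le k$. The token $h_{k+1}^0$ embeds the query.

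**Causal linear attention.** For $0\le l<L$,

$$h_t^{l+1}=h_t^l+\frac1t\sum_{s\le t}\langle W_Qh_t^l,W_Kh_s^l\rangle W_Vh_s^l.\tag{2}$$

The weights may vary with $l$ and have operator norm at most $B>0$. All tokens at all layers have norm at most $R$, for every order and all demonstrations and queries in the supports.

The prediction is $g(Uh_{k+1}^L)$, where $U\in\mathbb R^{m\times d}$, $\|U\|\le1$, and $g$ is $G$-Lipschitz. We call $m$ the *number of outputs*. A linear regression head has $m=1$, and a linear classification head has one output per class. Taking $U=I$ allows every Lipschitz readout, as in (1).

**Risk objects.** The loss lies in $[0,1]$ and is $C_\ell$-Lipschitz in the prediction. Write $\ell(P,z)$ for the loss of prompt $P$ on example $z$, and

$$\operatorname{gap}(\sigma)=\Big|\frac1k\sum_j\big[\mathbb E_{z\sim\mathcal D_j}\ell(P_\sigma(S),z)-\ell(P_\sigma(S),z_j)\big]\Big|.$$

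**Amplification.** Put

$$b=B^3R^2,\qquad\rho=1+3b,\qquad\gamma=2b,\qquad\kappa=(1+19b)^{L-1}.$$

Let $N$ be the $(k+1)\times(k+1)$ matrix $N_{ts}=\mathbf 1\{s<t\}/t$, and let $a=(1,\dots,1,0)/(k+1)$ be its last row. The amplification factor is $W(p)=[(\rho I+\gamma N)^L]_{k+1,p}$ for $p\le k$. Setting $W(k+1)=0$, the binomial theorem gives

$$W=\sum_{j=0}^{L-1}\binom L{j+1}\rho^{L-1-j}\gamma^{j+1}(N^\top)^ja.\tag{3}$$

In particular, $W(p)\ge W_0:=L\gamma\rho^{L-1}/(k+1)$ for $p\le k$.

**Families of orders.** Fix $\sigma$ and a partition of the sources into groups. Let $\Pi$ consist of the orders obtained from $\sigma$ by permuting sources within groups. Let $\eta_p$ be the diameter of the union of the embedded supports in the group of $\sigma(p)$, with $\eta_{k+1}=0$. Define

$$\delta_p=C_\ell G\,W(p)\eta_p,\qquad\beta_\Pi=\Big(\frac1k\sum_{p\le k}\delta_p^2\Big)^{1/2}.$$

Singleton groups give $\Pi=\{\sigma\}$ and the coefficient $\beta_\sigma$ of (1). A single group gives all $k!$ orders. If the sources have a common support, then $\beta_\Pi=\beta_\sigma$ for every partition. Otherwise $\beta_\Pi$ also reflects the distances between sources that may be exchanged.

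**Problem.** We ask for the worst-case size of $\operatorname{gap}(\sigma)$ and of $\max_{\tau\in\Pi}\operatorname{gap}(\tau)$. Throughout, $c$ and $C$ are positive universal constants and $u=\ln(e/\alpha)\ge1$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

## 4 EUCLIDEAN STABILITY FRAMEWORK

### 4.1 FIXED-ORDER BOUND

Ordinary stability allows the effects of several replacements to add up. If they combine as vectors in a Euclidean space, the tail is sub-Gaussian.

**Proposition 1 (Euclidean Stability).** *Let $T$ be a linear map from $\mathbb R^k$ to a Euclidean space. Suppose that $F:\{\pm1\}^k\to[-1,1]^k$ satisfies $\|F(\xi)-F(\xi')\|_\infty\le\|T(\xi-\xi')\|$ for all $\xi,\xi'$. For uniform $\xi$ and $u\ge1$, with probability at least $1-5e^{-u}$,*

$$|\langle\xi,F(\xi)\rangle|\le29\sqrt{ku}\,(1+\|T\|_F).$$

**Theorem 2 (Fixed Order).** *Under the assumptions of §3, for each fixed $\sigma$, with probability at least $1-\alpha$,*

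$$\operatorname{gap}(\sigma)\le C\Big(\kappa\,\beta_\sigma\min\{\sqrt u,\ m\}+\sqrt{u/k}\Big).$$

*Proof outline (Appendices B and D).* Summation by parts shows that the output is Lipschitz in the prefix sums of $h_s^0h_s^{0\top}$. After symmetrization these sums are affine in the signs, so Proposition 1 gives the term $\sqrt u$. For the term $m$, we show that rare deviations of the network lie in a thin ellipsoid. Their cost is then the geometric mean of $m\kappa\beta_\sigma$ and the sampling term.

The factor $\kappa$ does not depend on $k$, $\alpha$, $d$, the readout or the loss. It is bounded when $bL=O(1)$, but grows exponentially with depth at fixed $b$. The gain over $u\beta_\sigma$ is therefore in the confidence dependence, and it appears once $u$ is large compared with $\min\{\kappa^2,m\kappa\}$.

### 4.2 ONE BOUND FOR ALL ORDERINGS

**Theorem 3 (Data-Chosen Order).** *Under the assumptions of §3, with probability at least $1-\alpha$,*

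$$\max_{\tau\in\Pi}\operatorname{gap}(\tau)\le C\Big(\min\big\{\sqrt{m\beta_\Pi},\ \kappa\sqrt k\,\beta_\Pi\big\}+\sqrt{u/k}\Big).$$

*Proof outline (Appendix C).* Hidden tokens are combinations of a fixed dictionary of vectors, and reordering changes only the coefficients. The resulting query maps lie in an ellipsoid with square-summable axes. Evaluating them on the sample produces an ellipsoid with summable axes, on which a bounded Lipschitz loss has the stated complexity.

The first term in the minimum contains no $\kappa$. Since $2\sqrt\beta\le\sqrt k\,\beta+1/\sqrt k$, for bounded $m$ the singleton case already implies (1) up to a constant, at every depth. The theorem places no condition on the procedure that selects $\tau$, so it covers exhaustive minimization of the empirical risk.

### 4.3 REQUIRED CONTEXT LENGTH

**Corollary 4 (Non-Vacuity).** *Let $\eta_{\max}$ be the diameter of the union of all embedded supports, and let $\Lambda=C_\ell G\eta_{\max}(1+7b)^L$. If $k\ge C(m\Lambda+u)/\epsilon^2$, then with probability at least $1-\alpha$ all $k!$ orders have gap at most $\epsilon$.*

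*Proof.* Hardy's inequality gives $\|N\|\le2$. By (3), $\|W\|\le(\rho+2\gamma)^L/\sqrt k$, so $\beta_\Pi\le\Lambda/k$. Apply Theorem 3. ∎

With the same estimate of the coefficient, (1) requires $k$ of order $(1+\Lambda^2)u/\epsilon^2$ to certify a single order.

## 5 MATCHING LOWER BOUNDS

**Theorem 5 (Sharpness).** *Let $k\ge80$, $1\le G\le k$ and $1\le u\le k/10$. For each row below there is an instance of §3 with $L=2$, $B=C_\ell=1$, $R=5$ and $\beta:=\beta_\sigma=\beta_\Pi\asymp G/k$, in which the indicated quantity is at least $c\min\{1,r+\sqrt{u/k}\}$ with probability at least $e^{-Cu}$. Here $\Pi$ is the set of all orders.*

| | Quantity | Readout | $r$ |
|---|---|---|---|
| (i) | $\operatorname{gap}(\sigma)$ | $m=1$ | $\beta$ |
| (ii) | $\max_\tau\operatorname{gap}(\tau)$ | $m=1$ | $\sqrt\beta$ |
| (iii) | $\operatorname{gap}(\sigma)$ | Lipschitz | $\sqrt u\,\beta$ |
| (iv) | $\max_\tau\operatorname{gap}(\tau)$ | Lipschitz | $\sqrt k\,\beta$ |

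The proof is in Appendix E. When $\beta\lesssim1/k$, the sampling term dominates all four rates.

**Remark 1 (Stability Alone).** Appendix E also gives a prediction rule that changes by $O(1/k)$ when any one slot is replaced, yet has $\max_\tau\operatorname{gap}(\tau)\ge c$ on every sample. At the same coefficient and for a fixed architecture, Theorem 3 gives $O(\sqrt{u/k})$.

## 6 CONCLUSION

For fixed depth and norm bounds, Theorems 2, 3 and 5 determine the worst-case gap of causal linear attention in four regimes. With few outputs, choosing the order from the data changes the stability term from $\beta$ to $\sqrt\beta$. With an arbitrary Lipschitz readout, it changes the term from $\sqrt u\,\beta$ to $\sqrt k\,\beta$. We have not determined the optimal dependence on $m$ or on depth, and the constants are too large to certify very short prompts. Softmax attention remains open.

## REFERENCES

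Anonymous. Sequential stability bounds for order-dependent in-context learning. Under review, 2026.

O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.

V. de la Peña, T. L. Lai, and Q.-M. Shao. *Self-Normalized Processes*. Springer, 2009.

P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.

V. Feldman and J. Vondrák. Generalization bounds for uniformly stable algorithms. *NeurIPS*, 2018.

V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*, 2019.

D. Foster, S. Greenberg, S. Kale, H. Luo, M. Mohri, and K. Sridharan. Hypothesis set stability and generalization. *NeurIPS*, 2019.

Y. Li, M. E. Ildiz, D. Papailiopoulos, and S. Oymak. Transformers as algorithms: Generalization and stability in in-context learning. *ICML*, 2023.

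T. Liu, G. Lugosi, G. Neu, and D. Tao. Algorithmic stability and hypothesis complexity. *ICML*, 2017.

Y. Lu, M. Bartolo, A. Moore, S. Riedel, and P. Stenetorp. Fantastically ordered prompts and where to find them. *ACL*, 2022.

A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.

A. Maurer. A second-order look at stability and generalization. *COLT*, 2017.

S. Mendelson. Geometric parameters of kernel machines. *COLT*, 2002.

T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026a.

T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026b.

I. Shumailov et al. Manipulating SGD with data ordering attacks. arXiv:2104.09667, 2021.

M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.

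Z. Zhao, E. Wallace, S. Feng, D. Klein, and S. Singh. Calibrate before use. *ICML*, 2021.

## A COMMON REDUCTIONS

Number the sources so that $\sigma$ is the identity, and write $\beta$ for the relevant coefficient. It suffices to prove the upper bounds with failure probability $Ce^{-u}$, since we may add a constant to $u$.

**Normalization.** Divide all tokens and all $\eta_p$ by $R$. With $H_l=W_K^\top W_Q/B^2$ and $V_l=B^2R^2W_V$, equation (2) becomes

$$h_t^{l+1}=h_t^l+\frac1tV_l\sum_{s\le t}c_{ts}h_s^l,\qquad c_{ts}=h_s^{l\top}H_lh_t^l.\tag{4}$$

Here $\|h_t^l\|,\|H_l\|,|c_{ts}|\le1$ and $\|V_l\|\le b$. Write $q^l=h_{k+1}^l$ and $\Gamma=C_\ell GR$. The loss is 1-Lipschitz in $\Gamma Uq^L$, and $\delta_p=\Gamma W(p)\eta_p$.

**Symmetrization.** Draw a *pool* of independent points $z_j^+,z_j^-\sim\mathcal D_j$ and independent uniform signs $\xi_j$. Let $P_\tau(\xi)$ list the points $z_j^{\xi_j}$ in order $\tau$, and put $F_j(P)=\ell(P,z_j^+)-\ell(P,z_j^-)$.

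Given $S$, choose an order maximizing the gap. Its empirical risk on an independent sample has variance at most $1/(4k)$. This risk is therefore within $k^{-1/2}$ of its mean with probability at least $3/4$. Randomly exchanging the two samples coordinate by coordinate gives

$$\Pr\Big\{\max_{\tau\in\Pi}\operatorname{gap}(\tau)>t+k^{-1/2}\Big\}\le\frac43\Pr\Big\{\max_{\tau\in\Pi}\frac1k|\langle\xi,F(P_\tau(\xi))\rangle|>t\Big\}.\tag{5}$$

In Appendices B–D we condition on the pool. Let $\mathcal P$ be the set of all $P_\tau(\xi)$ with $\tau\in\Pi$. When two prompts $P,P'$ are run on the same query, primes mark the quantities computed from $P'$.

## B PROOF OF PROPOSITION 1 AND THEOREM 2 (ARBITRARY READOUT)

*Proof of Proposition 1.* Set $\lambda=\sqrt{u/k}/(1+\|T\|_F)$ and $K=20\lambda^2kT^\top T$. Then $\operatorname{tr}K\le20u$ and $\lambda^2k\le u$. For a fixed $w\in\mathbb R^k$, define

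$$v(\xi)=\lambda F(\xi)-K\xi+w.$$

*Step 1 (fixed points).* Let $\vartheta_1,\dots,\vartheta_k$ be independent with the symmetric distribution function $\Psi(s)=e^s/(2\cosh s)$. Call a sign vector $\xi$ *fixed* if $\zeta_j:=\xi_j(\vartheta_j+v_j(\xi))>0$ for every $j$. Since $\cosh s\le e^{s^2/2}$,

$$\Pr_\vartheta\{\xi\text{ is fixed}\}=\prod_j\Psi(\xi_jv_j(\xi))\ge2^{-k}\exp\Big(\frac k2-\frac12\|\xi-v(\xi)\|^2\Big).\tag{6}$$

Condition on $\xi$ being fixed. The $\zeta_j$ remain independent, and $(\ln\Psi)'\le2$ gives $\Pr\{\zeta_j\le t\}\le2t$. The $i$-th smallest $\zeta_j$ is thus at most $i/(20k)$ with probability at most $\binom ki(i/(10k))^i\le(e/10)^i$. These probabilities sum to less than $1/2$. So, with conditional probability at least $1/2$,

$$2\sum_{j\in\mathcal I}\zeta_j>\frac{|\mathcal I|^2}{20k}\quad\text{for every nonempty }\mathcal I\subseteq[k].\tag{7}$$

*Step 2 (uniqueness).* Suppose $\xi'$ is also fixed and differs from $\xi$ exactly on $\mathcal I\ne\emptyset$. For $j\in\mathcal I$ we have $\zeta_j<\xi_j(v_j(\xi)-v_j(\xi'))$. With $y=\|T(\xi-\xi')\|$, it follows that

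$$2\sum_{j\in\mathcal I}\zeta_j<\langle\xi-\xi',v(\xi)-v(\xi')\rangle\le2\lambda|\mathcal I|y-20\lambda^2ky^2\le\frac{|\mathcal I|^2}{20k}.$$

Hence (7) forces $\xi$ to be the only fixed vector. The events "$\xi$ is the only fixed vector" are disjoint, so the probabilities in (6) sum to at most 2. For every $w$, therefore,

$$\mathbb E_\xi\exp\Big(\frac k2-\frac12\|(I+K)\xi-\lambda F(\xi)-w\|^2\Big)\le2.$$

*Step 3 (Gaussian mixture).* Average over $w\sim\mathcal N(0,(I+K)^2-I)$, using

$$\mathbb E_we^{-\|x-w\|^2/2}=\det(I+K)^{-1}e^{-\|(I+K)^{-1}x\|^2/2}.$$

Put $\tilde F=(I+K)^{-1}F$, so that $\|\tilde F\|^2\le k$. We obtain

$$\mathbb Ee^{\lambda\langle\xi,\tilde F(\xi)\rangle}\le2\det(I+K)\,e^{\lambda^2k/2}\le2e^{21u}.$$

The same holds for $-F$. Thus $|\langle\xi,\tilde F(\xi)\rangle|\le22u/\lambda$ except with probability $4e^{-u}$.

*Step 4 (remainder).* Let $K_1=K(I+K)^{-1}$. Then $|\langle\xi,F-\tilde F\rangle|\le\sqrt k\,\|K_1\xi\|$, $\|K_1\|\le1$ and $K_1^2\preceq K$. For a standard Gaussian vector $\mathsf g$,

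$$\mathbb Ee^{\|K_1\xi\|^2/4}=\mathbb Ee^{\langle K_1\mathsf g,\xi\rangle/\sqrt2}\le\mathbb Ee^{\|K_1\mathsf g\|^2/4}=\det(I-K_1^2/2)^{-1/2}\le e^{10u}.$$

So $\|K_1\xi\|^2\le44u$ except with probability $e^{-u}$. Adding the two estimates proves the proposition. ∎

**Lemma 6 (Prefix Moments).** *For two prompts with the same query, let $Z_t^l=\sum_{s\le t}(h_s^lh_s^{l\top}-h_s'^lh_s'^{l\top})$. There are weights $\pi_t\ge0$, depending only on $b,k,L$, such that*

$$\|q^L-q'^L\|\le\sum_{t\le k+1}\pi_t\|Z_t^0\|,\qquad\sum_{t\ge p}\pi_t\le\frac{\kappa W_0}2\Big(\frac{k+1}p\Big)^{1/4}\quad\text{for every }p.$$

*Proof.* Put $\omega_t^l=\|Z_t^l\|/t$. At layer $l$ we have $h_t^{l+1}=E_th_t^l$, where $E_t=I+V_l\big(\frac1t\sum_{s\le t}h_s^lh_s^{l\top}\big)H_l$. These matrices satisfy

$$\|E_t\|\le1+b,\qquad\|E_t-E_t'\|\le b\omega_t^l,\qquad\|E_{t+1}-E_t\|\le\frac b{t+1}.$$

The last inequality holds because two positive semidefinite contractions differ by at most 1 in norm. Summation by parts gives

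$$Z_t^{l+1}=E_tZ_t^lE_t^\top+\sum_{s<t}\big(E_sZ_s^lE_s^\top-E_{s+1}Z_s^lE_{s+1}^\top\big)+\sum_{s\le t}\big(E_sh_s'^lh_s'^{l\top}E_s^\top-E_s'h_s'^lh_s'^{l\top}E_s'^\top\big).$$

In both sums, the term indexed by $s$ has norm at most $2b(1+b)\omega_s^l$. Hence $\omega^{l+1}\le(1+b)(\rho I+4bN)\omega^l$ coordinatewise. Also, $\|q^{l+1}-q'^{l+1}\|\le(1+b)\|q^l-q'^l\|+b\omega_{k+1}^l$. Together these yield

$$\|q^L-q'^L\|\le b(1+b)^{L-1}\sum_{l<L}\big[(\rho I+4bN)^l\omega^0\big]_{k+1}.$$

The right side defines $\pi$. The sum $\sum_{t\ge p}\pi_t$ is its value at $\omega_t^0=\mathbf 1\{t\ge p\}/t$, and this vector is at most $p^{-1/4}v$, where $v_t=t^{-3/4}$. Since $Nv\le4v$ and $\rho+16b=1+19b$, that value is at most $bL(1+b)^{L-1}\kappa\,p^{-1/4}(k+1)^{-3/4}$. Finally, use $1+b\le\rho$. ∎

*Proof of Theorem 2, term $\sqrt u$.* For $r\ge0$, let block $r$ consist of the slots in $(k2^{-r-1},k2^{-r}]$. Fix a nonempty block with first slot $p$, and condition on the signs outside it.

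For two choices $\xi,\xi'$ of the signs in the block, $Z_t^0=T_t(\xi-\xi')$ with $T_t$ linear and independent of the query. The column of $T_t$ for a slot $s\le t$ is $\frac12[\phi(z_s^+)\phi(z_s^+)^\top-\phi(z_s^-)\phi(z_s^-)^\top]$, which has Frobenius norm at most $\eta_s$. Its other columns vanish. Thus $\|T_t\|_F\le\|\eta\|$, and $T_t=0$ for $t<p$.

Put $\bar\pi=\sum_{t\ge p}\pi_t$, and let $T$ stack the maps $2\Gamma\sqrt{\bar\pi\pi_t}\,T_t$ for $t\ge p$. By Lemma 6 and Cauchy–Schwarz, each $F_j$ changes by at most $\|T(\xi-\xi')\|$. Since $\Gamma W_0\|\eta\|\le\sqrt k\,\beta$,

$$\|T\|_F\le2\Gamma\bar\pi\|\eta\|\le2^{(r+2)/4}\kappa\sqrt k\,\beta.$$

Apply Proposition 1 to each block, with $u+r$ in place of $u$. Outside an event of probability $Ce^{-u}$,

$$|\langle\xi,F\rangle|\le29\sum_{r\ge0}\sqrt{k2^{-r}(u+r)}\,\big(1+2^{(r+2)/4}\kappa\sqrt k\,\beta\big)\le C\sqrt{ku}\,(1+\kappa\sqrt k\,\beta).$$

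Divide by $k$ and use (5). ∎

## C PROOF OF THEOREM 3 (DATA-CHOSEN ORDER)

We linearize in the query, enclose the resulting matrices in ellipsoids, and bound the loss process on those ellipsoids.

### C.1 LINEARIZATION

Let $\Delta_t^l=h_t^l-h_t'^l$. By (4),

$$\Delta_t^{l+1}=\Delta_t^l+\frac1tV_l\sum_{s\le t}\big[c_{ts}\Delta_s^l+(c_{ts}-c_{ts}')h_s'^l\big],\qquad|c_{ts}-c_{ts}'|\le\|\Delta_t^l\|+\|\Delta_s^l\|.\tag{8}$$

Suppose $\|\Delta_t^0\|\le\varepsilon_t^0$, with $\varepsilon_{k+1}^0=0$. As in Anonymous (2026), induction gives $\|\Delta_t^l\|\le\varepsilon_t^l$, where $\varepsilon^l=(\rho I+\gamma N)^l\varepsilon^0$. Put $\nu_l=\gamma\langle a,\varepsilon^l\rangle$. Then $\varepsilon_{k+1}^{l+1}=\rho\varepsilon_{k+1}^l+\nu_l$, so

$$\sum_{l<L}\rho^{L-1-l}\nu_l=\varepsilon_{k+1}^L=\langle W,\varepsilon^0\rangle.\tag{9}$$

In this appendix, $P'\in\mathcal P$ is a fixed reference and $P$ ranges over $\mathcal P$. We take $\varepsilon^0=\eta$, so (9) is at most $k\beta/\Gamma$. Define

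$$\Sigma_l=\frac1{k+1}\sum_{s\le k}h_s^lh_s^{l\top},\qquad A_l=V_l\Sigma_lH_l,\qquad M_{i:j}=(I+A_{j-1})\cdots(I+A_i),$$

with $M_{i:i}=I$ and $M=M_{0:L}$. By causality, these matrices do not depend on the query. We have $\|A_l\|\le b$ and

$$\Sigma_l-\Sigma_l'=\frac1{k+1}\sum_{s\le k}\big(\Delta_s^lh_s^{l\top}+h_s'^l\Delta_s^{l\top}\big),\tag{10}$$

which gives $\|A_l-A_l'\|\le\nu_l$. Telescoping gives

$$M-M'=\sum_lM_{l+1:L}(A_l-A_l')M_{0:l}'=\sum_lM_{l+1:L}'(A_l-A_l')M_{0:l}.\tag{11}$$

**Lemma 7 (Linearization).** *For any indices $0\le j(l)\le l$ and any query,*

$$\Gamma\Big\|q^L-q'^L-\sum_lM_{l+1:L}(A_l-A_l')M_{j(l):l}'\,q'^{j(l)}\Big\|\le2\beta\max_l(1+b)^{l-j(l)}.$$

*Proof.* We have $q^{l+1}=(I+A_l)q^l+\chi_l(q^l)$, where $\chi_l(q)=(q^\top H_lq)V_lq/(k+1)$. On the unit ball, $\chi_l$ is bounded by $b/(k+1)$ and is $3b/(k+1)$-Lipschitz. Unrolling,

$$q^L-q'^L=\sum_lM_{l+1:L}\big[(A_l-A_l')q'^l+\chi_l(q^l)-\chi_l(q'^l)\big].$$

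Since $\varepsilon_{k+1}^l\le\rho^{l-L}\varepsilon_{k+1}^L$, the terms containing $\chi_l$ have total norm at most

$$\frac{3b\,\varepsilon_{k+1}^L}{k+1}\sum_l(1+b)^{L-1-l}\rho^{l-L}\le\frac{3\varepsilon_{k+1}^L}{2(k+1)}.$$

Unrolling the reference query gives $\|q'^l-M_{j:l}'q'^j\|\le((1+b)^{l-j}-1)/(k+1)$. By (9), substituting this approximation costs at most $\varepsilon_{k+1}^L\big(\max_l(1+b)^{l-j(l)}-1\big)/(k+1)$. Add the two errors. ∎

### C.2 ELLIPSOIDS

Write $\mathbb B$ for a Euclidean or Frobenius unit ball of the appropriate dimensions. Say that a set of matrices has *size at most $s$* if it is contained in $T\mathbb B=\{TY:\|Y\|_F\le1\}$ for a single matrix $T$ with $\|T\|_F\le s$. We use three rules.

1. Sizes add under sums of sets. Given $T_i$ with positive bounds $s_i$, put $\theta_i=s_i/\sum_js_j$. Concatenate the matrices $T_i/\sqrt{\theta_i}$ and stack the matrices $\sqrt{\theta_i}\,Y_i$.
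2. Left multiplication by a *fixed* matrix $A$ multiplies the size by at most $\|A\|$. Right multiplication by *varying* matrices or scalars of norm at most $t$ multiplies it by at most $t$.
3. A fixed vector $v$ has size at most $\|v\|$.

**Lemma 8 (All Prompts).** *As $P$ ranges over $\mathcal P$, both $A_l-A_l'$ and its transpose have size at most $\lambda_l$, for numbers satisfying $\Gamma\sum_l\rho^{L-1-l}\lambda_l\le3k\beta$.*

*Proof.* For $w\ge0$ with $w_{k+1}=0$, let $\mathcal K_l(w)$ be the set of matrices $\sum_t\Delta_t^lv_t^\top$ with $P\in\mathcal P$, $v_t\in\mathbb R^d$ and $\|v_t\|\le w_t$. Write $\circ$ for the coordinatewise product. We claim that $\mathcal K_l(w)$ has size at most

$$s_l(w):=\sqrt{2k}\sum_{j\le l}\binom lj\rho^{l-j}b^j\,\|\eta\circ(N^\top)^jw\|+\langle w,\varepsilon^l\rangle.$$

For $l=0$, choose a point in the embedded support of each group, and let $o_t$ be the point for slot $t$. Let $T$ have the $2k$ columns $(\phi(z_j^\pm)-o_j)/\eta_j$, with $0/0=0$. Then $\|T\|_F\le\sqrt{2k}$.

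A prompt uses each pool point at most once, and only in a slot of its own group. Hence $\sum_t(h_t^0-o_t)v_t^\top=TY$, where the nonzero rows of $Y$ are the $\eta_tv_t^\top$. In particular, $\|Y\|_F\le\|\eta\circ w\|$. The remaining sum $\sum_t(o_t-h_t'^0)v_t^\top$ has fixed left vectors, so its size is at most $\langle w,\eta\rangle$. This proves the claim for $l=0$.

For the induction, multiply (8) by $v_t^\top$ and sum over $t$. There are three contributions.

- The residual terms and the terms $c_{tt}\Delta_t^l$ have size at most $(1+b)s_l(w)$.
- The terms $c_{ts}\Delta_s^l$ with $s<t$ sum to $V_l\sum_s\Delta_s^l\big(\sum_{t>s}c_{ts}v_t/t\big)^\top$. This lies in $V_l\mathcal K_l(N^\top w)$, of size at most $b\,s_l(N^\top w)$.
- The remaining terms have fixed left vectors $V_lh_s'^l$. Their size is at most $b\langle w,(2I+N)\varepsilon^l\rangle$.

The inner products in these bounds add up to $\langle w,(\rho I+\gamma N)\varepsilon^l\rangle=\langle w,\varepsilon^{l+1}\rangle$. Pascal's rule and $1+b\le\rho$ handle the other terms. This proves the claim.

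By (10), the symmetric matrix $\Sigma_l-\Sigma_l'$ has size at most $s_l(a)+\langle a,\varepsilon^l\rangle$. We may take $\lambda_l$ to be $b$ times this number. Using $\sum_{l<L}\binom lj=\binom L{j+1}$ and (9),

$$\sum_l\rho^{L-1-l}\lambda_l=\sqrt{2k}\sum_j\binom L{j+1}\rho^{L-1-j}b^{j+1}\|\eta\circ(N^\top)^ja\|+\langle W,\eta\rangle.$$

Every term of (3) is nonnegative and $b=\gamma/2$. The $j$-th summand is therefore at most $2^{-j-1}\|\eta\circ W\|=2^{-j-1}\sqrt k\,\beta/\Gamma$. The total is at most $(\sqrt2+1)k\beta/\Gamma$. ∎

Let $y(P)\in\mathbb R^{2k\times m}$ have as rows the vectors $\Gamma Uq^L$ for the $2k$ pool queries. There are 1-Lipschitz functions $\psi_j^\pm:\mathbb R^m\to[0,1]$ such that $\frac1k\langle\xi,F(P)\rangle=D(y(P))$, where

$$D(y)=\frac1k\sum_j\xi_j\big[\psi_j^+(y_j^+)-\psi_j^-(y_j^-)\big].$$

Moving every row by at most $t$ changes $D$ by at most $2t$.

**Lemma 9 (Loss Process).** *Fix $y_0$ and linear maps $J_1,J_2$ from Euclidean spaces to $\mathbb R^{2k\times m}$. With probability at least $1-2e^{-u}$,*

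$$\sup_{y\in y_0+J_1\mathbb B+J_2\mathbb B}|D(y)|\le C\Big(\frac{\|J_1\|_F}k+\frac{\|J_2\|_*^{1/2}}{k^{3/4}}+\sqrt{\frac uk}\Big).$$

*Proof.* Let $s_i$ be the singular values of $J_2$. Let $\mathcal E$ be the section of $J_2\mathbb B$ spanned by the axes with $s_i>\sqrt k$, and let $\mathcal N$ be a maximal $\sqrt k$-separated subset of $\mathcal E$. Within that span, the open balls of radius $\sqrt k/2$ around $\mathcal N$ are disjoint and lie in $\frac32\mathcal E$. Comparing volumes,

$$\ln|\mathcal N|\le\sum_{s_i>\sqrt k}\ln(3s_i/\sqrt k)\le3\|J_2\|_*/\sqrt k.$$

Moreover, $J_2\mathbb B\subseteq\mathcal N+J_3\mathbb B$, where $J_3\mathbb B$ has the same axes with half-lengths $\sqrt2\min\{s_i,\sqrt k\}$. Thus $\|J_3\|_F^2\le2\sqrt k\,\|J_2\|_*$.

Maurer's (2016) inequality states that, for $\lambda$-Lipschitz real functions $f_j$ on a Euclidean space and independent uniform signs,

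$$\mathbb E\sup_{y\in\mathcal Y}\sum_j\xi_jf_j(y_j)\le\sqrt2\,\lambda\,\mathbb E\sup_{y\in\mathcal Y}\sum_{j,i}\xi_{ji}y_{ji}.$$

Apply it with $y_j=(y_j^+,y_j^-)$ and $\lambda=\sqrt2$. On any translate of $J_1\mathbb B+J_3\mathbb B$, the suprema of $D$ and of $-D$ have mean at most $2(\|J_1\|_F+\|J_3\|_F)/k$.

One sign changes either supremum by at most $2/k$. By McDiarmid's inequality, each exceeds its mean by $\sqrt{2(u+\ln|\mathcal N|)/k}$ with probability at most $e^{-u}/|\mathcal N|$. Take a union bound over $\mathcal N$. ∎

### C.3 COMPLETION OF THE PROOF

Let $Q_j\in\mathbb R^{2k\times d}$ have as rows the reference states $q'^j$ of the pool queries. Then $\|Q_j\|_F\le\sqrt{2k}$.

*Term $\kappa\sqrt k\,\beta$.* By Lemma 7 with $j(l)=0$, and by (11),

$$y(P)=y(P')+\Gamma Q_0(M-M')^\top U^\top+\text{(rows of norm at most }2\kappa\beta).\tag{12}$$

The second expansion in (11) has fixed left factors. Lemma 8 therefore gives $\Gamma(M-M')\in T\mathbb B$ with $\|T\|_F\le3\kappa k\beta$. The map $J_1Y=Q_0Y^\top T^\top U^\top$ has Frobenius norm $\|Q_0\|_F\|UT\|_F\le C\kappa k^{3/2}\beta$. Apply Lemma 9 with $J_2=0$, and then (5).

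*Term $\sqrt{m\beta}$.* We may assume $\beta\le1$. Let $n=\lceil1/b\rceil$. For $r\ge0$, let block $r$ consist of the layers with $rn\le L-1-l<(r+1)n$. If it is nonempty, let $j_r$ be its smallest layer.

For $l$ in block $r$ we have $(1+b)^{l-j_r}\le e$. We also have $(1+b)^{L-1-l}\le2^{-r}\rho^{L-1-l}$, because $(\rho/(1+b))^n\ge1+2bn/(1+b)\ge2$. Lemma 7 with $j(l)=j_r$ gives, up to rows of norm $2e\beta$,

$$y(P)=y(P')+\sum_rQ_{j_r}X_r,\qquad X_r=\Gamma\sum_{l\in\text{block }r}M_{j_r:l}'^\top(A_l-A_l')^\top M_{l+1:L}^\top U^\top.$$

By Lemma 8, $X_r\in T_r\mathbb B$ with $\|T_r\|_F\le3e\,2^{-r}k\beta$. Since $\sum_r2^{-r-1}\le1$, the sum $\sum_rQ_{j_r}X_r$ lies in $J_2\mathbb B$, where

$$J_2(Y_0,Y_1,\dots)=\sum_r2^{(r+1)/2}Q_{j_r}T_rY_r.$$

On matrices with $m$ columns, the map $Y\mapsto QTY$ has nuclear norm $m\|QT\|_*\le m\|Q\|_F\|T\|_F$. Hence $\|J_2\|_*\le Cmk^{3/2}\beta$. Lemma 9 with $J_1=0$, the inequality $\beta\le\sqrt\beta$, and (5) finish the proof. ∎

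## D PROOF OF THEOREM 2 (FEW OUTPUTS)

Here $\Pi=\{\sigma\}$. Let $X(\xi)=\Gamma M^\top U^\top\in\mathbb R^{d\times m}$, computed from $P_\sigma(\xi)$.

**Lemma 10 (One Replacement).** *As $(\xi,\xi')$ ranges over pairs differing only in slot $p$, the differences $X(\xi)-X(\xi')$ have size at most $\sqrt2\,\kappa\delta_p$.*

*Proof.* In this proof both prompts vary. We take $\varepsilon^0$ equal to $\eta_p$ in coordinate $p$ and zero elsewhere. Put $\mu_l=\sqrt2(1+b)^l$.

For $t\le k$, the token $h_t^0$ takes two values of norm at most 1, so it has size at most $\sqrt2$. By (4) and induction, $h_t^l$ has size at most $\mu_l$. Hence $A_l^\top$ has size at most $b\mu_l$. It follows that

$$M_{0:l}^\top-I=\sum_{j<l}A_j^\top M_{j+1:l}^\top$$

has size at most $\sqrt2\,lb(1+b)^{l-1}$.

Next, $\Delta_t^l$ has size at most $\mu_l\varepsilon_t^l$ for $t\le k$. At $l=0$, it is a fixed vector up to sign. If the bound holds at layer $l$, then (8) bounds the size at the next layer by

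$$\mu_l\Big(\varepsilon_t^l+\frac bt\sum_{s\le t}(2\varepsilon_s^l+\varepsilon_t^l)\Big)\le\mu_l\varepsilon_t^{l+1}.$$

By (10), $(A_l-A_l')^\top$ then has size at most $\mu_l\nu_l$.

Transpose the second expansion in (11), and split $M_{0:l}^\top$ as $I+(M_{0:l}^\top-I)$. Using $\|A_l-A_l'\|\le\nu_l$ for the second part, the $l$-th term has size at most

$$\sqrt2\big[(1+b)^l+lb(1+b)^{l-1}\big](1+b)^{L-1-l}\nu_l\le\sqrt2(1+2b)^{L-1}\nu_l.$$

Finally, (9) gives $\Gamma\sum_l\nu_l\le\delta_p$. ∎

*Proof of Theorem 2, term $m$.* Let $T_p$ be the matrix supplied by Lemma 10, and put $T=[T_1,\dots,T_k]$. Then $t:=\|T\|_F\le\sqrt{2k}\,\kappa\beta$. The Efron–Stein inequality gives $\mathbb E\|X-\mathbb EX\|_F^2\le t^2/4$. So the set $\mathcal A=\{\xi:\|X(\xi)-\mathbb EX\|_F\le t\}$ has probability at least $3/4$.

Talagrand's (1995) convex distance inequality states that $\Pr(\mathcal A)\Pr\{d_c(\xi,\mathcal A)\ge s\}\le e^{-s^2/4}$, where

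$$d_c(\xi,\mathcal A)^2=\min_\mu\sum_p\mu\{\xi':\xi_p'\ne\xi_p\}^2$$

and $\mu$ ranges over probability measures on $\mathcal A$. Except with probability $\frac43e^{-u}$, some $\mu$ makes this sum at most $4u$.

Changing one sign at a time, write $X(\xi)-X(\xi')=\sum_pT_pY_p(\xi')$ with $\|Y_p(\xi')\|_F\le\mathbf 1\{\xi_p'\ne\xi_p\}$. Averaging over $\xi'\sim\mu$ yields

$$X(\xi)\in\mathbb EX+t\,\mathbb B+2\sqrt u\,T\mathbb B.$$

By (12), up to rows of norm $2\kappa\beta$, the matrix $y(P_\sigma(\xi))$ then lies in a fixed translate of $J_1\mathbb B+J_2\mathbb B$. Here $J_1Y=tQ_0Y$ and $J_2Y=2\sqrt u\,Q_0TY$, so

$$\|J_1\|_F\le2k\sqrt m\,\kappa\beta,\qquad\|J_2\|_*\le4km\kappa\beta\sqrt u.$$

By Lemma 9, except with probability $Ce^{-u}$,

$$\frac1k|\langle\xi,F\rangle|\le C\Big(\sqrt m\,\kappa\beta+\big(m\kappa\beta\sqrt{u/k}\big)^{1/2}+\sqrt{u/k}\Big)\le C\Big(m\kappa\beta+\sqrt{u/k}\Big).$$

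Apply (5). ∎

## E PROOF OF THEOREM 5 (SHARPNESS)

**Data and loss.** Source $j$ produces $x_j=\xi_je_{i(j)}\in\mathbb R^n$, where $\xi_j$ is a uniform sign and $i(j)\equiv j\pmod n$. Labels play no role. The loss of a prediction $f$ is $1-[f]$, where $[f]$ is $f$ clipped to $[0,1]$. The gap is then

$$\Big|\frac1{2k}\sum_j\big([f(x_j)]-[f(-x_j)]\big)\Big|.\tag{13}$$

Put

$$w_p=\sum_{t=p}^{k+1}\frac1t,\qquad Z=\sum_jx_j,\qquad\theta=\sum_{p\le k}w_px_{\tau(p)}.$$

The weights $w_p$ decrease. Comparison with an integral shows that they are at least 1 in the first $\lfloor k/3\rfloor$ slots, and at most $1/2$ in the last $\lfloor k/3\rfloor$ slots.

**Networks.** Tokens have four blocks $h=(h_1,h_2,h_3,h_4)$, initialized to $(1,x,0,0)$. Both layers use the same weights, padded with zeros where needed.

*Network I* has $W_Qh=(h_1,h_2)$, $W_Kh=(h_1,h_3)$ and $W_Vh=(0,0,h_2,h_1)$. Its first layer writes the prefix mean of the inputs into $h_3$. After the second layer, the last coordinate of the query $x$ is

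$$2+\frac{\langle x,\theta\rangle}{k+1}+\frac1{(k+1)^2}.$$

So $f(x)=\frac12+G\langle x,\theta\rangle/(k+1)$ is a $G$-Lipschitz readout with $m=1$.

*Network II* has $W_Qh=W_Kh=h_1$ and $W_Vh=(0,0,h_2,h_3)$. Its final query token is

$$\Big(1,\ x,\ \frac{2(Z+x)}{k+1},\ \frac\theta{k+1}+\frac x{(k+1)^2}\Big).$$

Tokens with different $x$ are at least $\sqrt2$ apart. A $[0,1]$-valued function on a set of such tokens is therefore $G$-Lipschitz provided that, for each $x$, it is $G/(k+1)$-Lipschitz in $Z$ or in $\theta$. McShane's theorem extends it to the whole space with the same constant.

Both networks satisfy $B=1$ and $R=5$. Each embedded support has diameter 2, as does their union. Since $W(p)\ge W_0$ and $\|W\|\le(\rho+2\gamma)^2/\sqrt k$, we have $\beta_\sigma=\beta_\Pi\asymp G/k$.

**Sampling term.** Take $n=1$ and the one-output readout $f(x)=(1+x)/2$. Then (13) equals $|\sum_j\xi_j|/(2k)$. By the standard binomial lower tail, this is at least $c\sqrt{u/k}$ with probability at least $e^{-Cu}$. It remains to attain $c\min\{1,r\}$ in each row, since we may then use whichever instance gives the larger bound.

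**(i)** Use Network I with $n=k$ and the identity order. Then (13) equals $\frac1k\sum_p\min\{\frac12,Gw_p/(k+1)\}\ge cG/k$.

**(ii)** Use Network I with $n=\lceil G/6\rceil$, so that $n\le\min\{G,k/3\}$. Within the slots congruent to $i$ modulo $n$, reorder the demonstrations so that those with the majority sign $\varsigma_i$ come first. Break ties arbitrarily.

Pair the earliest of these slots with the latest, the second with the second latest, and so on. The earlier member of each pair has sign $\varsigma_i$, as does an unpaired middle slot. So every pair contributes nonnegatively to $\varsigma_i\theta_i$. At least $\lfloor k/(3n)\rfloor\ge k/(6n)$ pairs contribute $1/2$ or more. Thus $G\varsigma_i\theta_i/(k+1)\ge1/24$, and (13) is at least $\sum_i|Z_i|/(24k)$.

By Khintchine's inequality, $\sum_i|Z_i|$ has mean at least $\sqrt{nk}/2$. Its second moment is at most $nk$. By the Paley–Zygmund inequality, it is at least $\sqrt{nk}/4$ with probability at least $1/16$. The gap is then at least $c\sqrt{G/k}$.

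**(iii)** We use a random-code form of the extreme-feature construction of Dewasurendra (2026), with a square-root ramp. Take Network II with $n=k$, so that $Z=\xi$. Put $s=\lfloor k/4\rfloor$ and $i=\lceil u\rceil$, so that $s-i\ge k/8$.

Let $\pi$ and $\pi'$ be the uniform measures of Hamming balls of radii $s$ and $s-i$. The ratio $\binom k{j-1}/\binom kj$ is at most $1/3$ for $j\le s$, and at least $1/8$ for $j\ge k/8$. Hence $\pi'/\pi\ge\frac23\,8^{-i}$.

Draw $n_0=\lfloor1/\pi\rfloor$ independent uniform codewords $v\in\{\pm1\}^k$. With $d_H$ denoting Hamming distance, set

$$f(x)=\max_v\ \min\Big\{1,\frac G{k+1}\sqrt{(s-d_H(\xi,v))_+}\Big\}\,\mathbf 1\{\langle v,x\rangle=1\}.$$

This is $G/(k+1)$-Lipschitz in $\xi$, because $\sqrt{d_H(\xi,\xi')}\le\|\xi-\xi'\|$.

Consider the event that exactly one codeword is within distance $s$ of $\xi$, and that this codeword is within distance $s-i$. Its probability is

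$$n_0\pi'(1-\pi)^{n_0-1}\ge\frac{\pi'}{2e\pi}\ge e^{-Cu}.$$

Fix a code for which the probability over $\xi$ is at least this large. On the event, $\langle v,\xi\rangle\ge k/2$, so (13) is at least $\frac14\min\{1,G\sqrt u/(k+1)\}$.

**(iv)** Take Network II with $n=k$, and put $n_1=\lfloor k/3\rfloor$. Let $\mathcal C\subseteq\{\pm1\}^{n_1}$ be a maximal set with pairwise Hamming distances at least $n_1/4$. For $v\in\mathcal C$, let $\tau_v$ exchange slots $j$ and $k+1-j$ exactly when $v_j=-1$.

Under $\tau_v$, for $j\le n_1$, we have $|\theta_j|\ge1$ if $v_j=1$ and $|\theta_j|\le1/2$ otherwise. Vectors $\theta$ arising from different codewords are thus at least $\sqrt{n_1}/4$ apart, whatever the signs. Pad $v$ with zeros, and on the tokens produced by $\tau_v$ set

$$f(x)=t\,\mathbf 1\{\langle v,x\rangle=1\},\qquad t=\min\Big\{1,\frac{G\sqrt{n_1}}{4(k+1)}\Big\}.$$

This is $G/(k+1)$-Lipschitz in $\theta$. By maximality of $\mathcal C$, every sample has a codeword within distance $n_1/4$ of $(\xi_1,\dots,\xi_{n_1})$. For the corresponding order, (13) equals $t\langle v,\xi\rangle/(2k)\ge tn_1/(4k)\ge c\min\{1,G/\sqrt k\}$. ∎

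*Proof of Remark 1.* Keep the data and the code of (iv). For $j\le n_1$, let $\hat v_j=1$ if slot $j$ contains $\pm e_j$, and $\hat v_j=-1$ otherwise. Predict

$$f(x)=\max_{v\in\mathcal C}\big(1-4d_H(\hat v,v)/n_1\big)_+\mathbf 1\{\langle v,x\rangle=1\}.$$

Replacing one slot changes $f$ by at most $4/n_1$. Under $\tau_v$ the prediction is $\mathbf 1\{\langle v,x\rangle=1\}$, so the order chosen in (iv) has gap at least $n_1/(4k)$. ∎
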